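# Class-wise Error Limits for Decision DAGs and Other Pairwise Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the error on a single class can be controlled when an $N$-class classifier is assembled from one hyperplane per pair of classes. Platt, Cristianini and Shawe-Taylor state a bound for the Decision DAG that, for $m$ examples separable with pairwise margin $\gamma$, is $N/(\gamma^2m)$ up to logarithms. We show that this bound is false, and find the correct order of the error for every class. We then show that no fixed deterministic rule for combining the votes comes close to it. With hard margin SVMs at the nodes, the best such rule has worst-class error
$$\frac{N^2}{2^{\Theta(\sqrt{\log N})}}\cdot\frac1{\gamma^2m},$$
provided $N$ is large, $\gamma\le 2^{-\sqrt{\log N}}$, and $m$ exceeds a polynomial in $N$ and $1/\gamma$. The lower bound holds for every training method that separates the pairs with a margin. The upper bound is attained by an explicit rule. A rule that may randomize or abstain achieves $O(N/(\gamma^2m))$.

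## 1 Introduction

A bound on the total error of a multiclass classifier does not say where the mistakes fall. When one class triggers an alarm, we need to know how often that class is missed and how often it is predicted wrongly.

In the 1-v-1 approach, a binary classifier is trained for each pair of classes and the votes are combined. Knerr et al. [10] combine them with an AND gate, Friedman [6] with Max Wins, and Platt, Cristianini and Shawe-Taylor [11] with a Decision Directed Acyclic Graph (DDAG). Besides bounding the total error of a DDAG, [11] states a bound for a single class $j$, with the proof omitted. Let $\epsilon_j$ be the probability that exactly one of the label and the prediction is $j$. For a DDAG that separates the sample, Theorem 2 of [11] asserts that, with probability $1-\delta$,
$$\epsilon_j\le\frac{130R^2}{m}\left(\sum_{k\ne j}\frac{1}{\gamma_{jk}^2}\log(4em)\log(4m)+\log\frac{2(2m)^{N-1}}{\delta}\right).\tag{1}$$
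Here $R$ is the radius of the data and $\gamma_{jk}$ is the margin between classes $j$ and $k$. Only $N-1$ of the $N(N-1)/2$ margins appear.

We know of no earlier correction to (1). Gottlieb et al. [7] restate it and apply it to cost-sensitive learning. Their classifier is an argmax, whose votes cannot form the cycles that our examples use.

Other analyses of reductions to binary classification [2, 3, 9] concern total error or regret. The dependence of the DDAG on the order of its classes is well known, and several methods choose the order from the data [12, 13]. The closest precedent for our main result is in ranking, where Ailon and Mohri [1] use a cycle of three votes to separate deterministic from randomized reductions by a factor of two. The separation found here is a factor of $N^{1-o(1)}$.

Section 2 gives the definitions and a three-class counterexample to (1). Section 3 states the bound that replaces (1), followed by lower bounds for all fixed rules and for DDAGs with a learned order. Section 4 constructs a rule that matches the general lower bound up to the constant in the exponent. Section 5 compares the rules, and the Appendix contains the longer proofs.

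## 2 Decision DAGs and Combination Rules

Inputs lie in the unit ball of $\ell_2$ and labels in $[N]=\{1,\dots,N\}$, with $N\ge3$. Logarithms are to base 2. The letters $c$, $C$ and $N_0$ denote positive absolute constants, whose values may change between occurrences.

Let $\Gamma=(\gamma_{ab})$ assign a number in $(0,1]$ to each pair of classes. A distribution or sample is *$\Gamma$-separable* if, for every pair, some hyperplane separates classes $a$ and $b$ with margin $\gamma_{ab}$. It is *$\gamma$-separable* if this holds with every $\gamma_{ab}=\gamma$.

The *$ab$-node* is an affine function $h_{ab}=-h_{ba}$. Class $a$ *beats* class $b$ at $x$ if $h_{ab}(x)>0$, with ties going to the smaller index. The votes at $x$ thus form a tournament on $[N]$.

**Definition 1** Learners and rules. *A* learner *maps a sample of size $m$ to one node per pair, possibly at random. We require some $\rho=\rho(N,m,\Gamma)>0$ such that, on every $\Gamma$-separable sample, each node separates the training points of its two classes with margin at least $\rho$. A* rule *is a function from tournaments on $[N]$ to $[N]$, fixed before the distribution is chosen.*

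The nodes may be trained jointly, and $\rho$ may be arbitrarily small. The *SVM learner* uses the maximal margin hyperplane at each node, scaled so that $|h_{ab}|=1$ at the closest training point of the two classes. If only one of the two classes occurs in the sample, the node always votes for it. If neither occurs, the vote is arbitrary.

The DDAG is the following rule. Start with the list $1,\dots,N$, compare its two end classes, delete the loser, and repeat until one class is left. The DDAG with the SVM learner is the hard margin DAGSVM of [11].

The difficulty with (1) is that the true class can be deleted before it meets $j$. A mistake at a node that does not involve $j$ can then become a false positive for $j$.

Three classes suffice to show this. We leave the example unscaled, with $R=\sqrt5$. Let $u_1,\dots,u_{2m}$ be orthonormal vectors orthogonal to the plane, and take the following distribution.

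| Point | Class | Probability |
|---|---|---|
| $(-1,0)$ | 1 | $1/4$ |
| $(2,1)$ | 2 | $1/4$ |
| $(0,0)$ | 3 | $1/4$ |
| $(2,0)+u_t$, for $1\le t\le 2m$ | 1 | $1/(8m)$ each |

Every pair is separable. For classes 1 and 3, use $-2x_1-1+6\sum_t\langle u_t,x\rangle$. The DAGSVM therefore classifies its sample correctly. Its margins satisfy $\gamma_{12}\ge1/2$ and $\gamma_{23}\ge\sqrt5/2$, so (1) promises $\epsilon_2=O(\log^2m/m)$.

With probability at least $1-3(3/4)^m$, the first three points are all sampled. Then $h_{13}$ is positive at $(-1,0)$ and negative at $(0,0)$, so it is negative at $(2,0)$. Its normal is orthogonal to every unsampled $u_t$. At an unsampled point $(2,0)+u_t$, the root therefore deletes class 1. The 23-node is the bisector of $(2,1)$ and $(0,0)$, and it selects class 2. At least $m$ of these points are unsampled, so $\epsilon_2\ge1/8$. This contradicts (1) for large $m$.

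## 3 Analysis of Class-wise Generalization

All lower bounds in this section assume
$$m\ \ge\ CN^5+\sum_{a<b}\gamma_{ab}^{-2}.\tag{2}$$
The upper bounds hold for every $m$. We begin with the DDAG, and write
$$D_j=\sum_{a\le j\le b,\ a<b}\frac1{\gamma_{ab}^2}.$$
This sum runs over all nodes from which leaf $j$ can be reached.

**Theorem 1** *For every $\Gamma$-separable distribution, the DAGSVM satisfies $\mathbb E\,\epsilon_j\le6D_j/m$. Conversely, suppose that every $\gamma_{ab}\le1/1200$ and that (2) holds. For every class $j$ and every learner, there is a $\Gamma$-separable distribution on which the DDAG has $\epsilon_j\ge cD_j/m$ with probability at least $0.9$.*

**Proof**: see Appendix. □

The sum $D_j$ agrees with the sum in (1) only for $j=1$ and $j=N$. For a middle class it has about $N^2/4$ terms. With equal margins, one class can thus exhaust the bound on the *total* error in [11, Theorem 1], up to constants and logarithms.

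One might hope that a different rule would spread the mistakes evenly among the classes. Our main theorem shows that none does.

**Theorem 2** *Let $r\ge1$ be an integer and $s=16r^24^r$. Suppose that $N\ge s$, that $\gamma\le1/(300(s+1))$, and that (2) holds. For every rule and every learner, there are a class $j$ and a $\gamma$-separable distribution such that, with probability at least $0.9$,*
$$\epsilon_j\ \ge\ \frac{c\,N^{2-1/r}}{s^3\,\gamma^2m}.$$
*In particular, if $N\ge N_0$, $\gamma\le2^{-\sqrt{\log N}}$ and (2) holds, the same conclusion holds with the bound*
$$\epsilon_j\ \ge\ \frac{N^2}{2^{5\sqrt{\log N}}}\cdot\frac1{\gamma^2m}.$$
*For the SVM learner, these bounds also hold when the rule is any fixed function of the real outputs $h_{ab}(x)$.*

**Proof**: see Appendix. □

The first form gives an exponent of $N$ arbitrarily close to 2, with a margin that does not depend on $N$. The last sentence covers weighted voting, and pairwise coupling [8] with a fixed map from outputs to probabilities.

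The familiar voting rules do not even gain the factor $2^{\Theta(\sqrt{\log N})}$. Say that a rule *respects top triangles* if, whenever three classes form a cycle and beat all the others, it outputs one of the three. Max Wins with any fixed tie-breaking has this property. So does every rule that repeatedly compares two surviving classes and deletes the loser.

**Theorem 3** *Suppose that $\gamma\le1/1200$ and that (2) holds. For every rule that respects top triangles and every learner, there are a class $j$ and a $\gamma$-separable distribution such that $\epsilon_j\ge cN^2/(\gamma^2m)$ with probability at least $0.9$.*

**Proof**: see Appendix. □

A DDAG whose initial list is chosen after training is not a fixed rule. This freedom does not restore (1) for all classes either, even if the list is chosen with knowledge of the distribution.

**Theorem 4** *Suppose that $N\ge N_0$, that $\gamma\le1/1200$, and that (2) holds. For every learner there is a $\gamma$-separable distribution such that, with probability at least $0.9$, every ordering of the list gives a DDAG with*
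$$\max_j\epsilon_j\ \ge\ \frac{c\,N^{4/3}}{(\log N)^{1/3}}\cdot\frac1{\gamma^2m}.$$

**Proof**: see Appendix. □

## 4 The Residue Rule

We now show that the saving allowed by Theorem 2 can be realized. Let $e_{ab}$ be the probability that a test point has label $a$ or $b$ and the $ab$-node votes against that label. For the SVM learner, Lemma 6 in the Appendix gives
$$\mathbb E\,e_{ab}\le\frac6{\gamma_{ab}^2m}.\tag{3}$$

If no class is unbeaten, some node has voted against the true label. The idea is to choose an output that names a small set of nodes containing such a mistake. False positives for that output can then be charged to those nodes.

For $N\ge16$, put $q=\lfloor\sqrt{\log N}\rfloor-1$ and $L=2^q$. Since $L^{q+2}\le N$, we can assign a different class to each $(q+2)$-tuple of residues modulo $L$. The *Residue Rule* acts as follows, with all choices resolved by smallest index.

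1. If some class is unbeaten, output it.
2. If every class has at least $L$ losses, output class 1.
3. Otherwise, pick a class with fewer than $L$ losses, and let $W$ be the set of classes that beat it. While $W$ is nonempty, pick a member beaten by at most $(|W|-1)/2$ members of $W$, and replace $W$ by the members that beat it. Finally, pick a class that beats the last pick. Pad the picks to length $q+2$ by repetition, and output the class assigned to their residues.

In step 3, a suitable member of $W$ exists by averaging. Since $|W|\le2^q-1$ initially, the loop runs at most $q$ times, so there are at most $q+2$ picks.

Moreover, *every class is beaten by some pick*. A class that is never picked loses to the first pick, or to the pick that removed it from $W$. Each pick before the final one loses to its successor. The final pick is a class of one of these two kinds with respect to the earlier picks.

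**Theorem 5** *Let $N\ge16$. For every $\gamma$-separable distribution and every class $j$, the Residue Rule with the SVM learner satisfies*
$$\mathbb E\,\epsilon_j\ \le\ \frac{C\,N^2\sqrt{\log N}}{2^{\sqrt{\log N}}}\cdot\frac1{\gamma^2m}.$$

**Proof**: If a point of class $j$ is misclassified, or if step 1 wrongly outputs $j$, then a node involving $j$ has voted against the label. If step 2 is used, at least $L$ nodes have voted against the label. By Markov's inequality, this has probability at most $L^{-1}\sum_{a<b}e_{ab}$.

Let $Z_j$ be the set of classes whose residue occurs in the tuple assigned to $j$, or the empty set if $j$ has no tuple. Then $|Z_j|\le(q+2)\lceil N/L\rceil$. If step 3 outputs $j$, the label is beaten by a member of $Z_j$. Hence
$$\epsilon_j\le\sum_{k\ne j}e_{jk}+\frac1L\sum_{a<b}e_{ab}+\sum_{k\in Z_j}\sum_{i\ne k}e_{ik}.$$
Now apply (3) and $L\ge2^{\sqrt{\log N}}/4$. □

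For comparison, suppose that we output the unbeaten class when there is one, and a uniformly random class otherwise. The same reasoning gives
$$\epsilon_j\le\sum_{k\ne j}e_{jk}+\frac1N\sum_{a<b}e_{ab},\qquad\text{so}\qquad \mathbb E\,\epsilon_j\le\frac{9N}{\gamma^2m}.\tag{4}$$
If we abstain instead, as the AND gate does, the second sum disappears. This remains true when an abstention on a point of class $j$ counts towards $\epsilon_j$.

## 5 Comparisons and Conclusions

| Method of combination | Error of the worst class | Source |
|---|---|---|
| DDAG, as stated in [11] | $N$, up to logarithms (false) | Section 2 |
| DDAG, fixed order | $\Theta(N^2)$ | Theorem 1 |
| Max Wins, fixed tie-breaking | $\Theta(N^2)$ | Theorem 3 and (3) |
| Best fixed deterministic rule | $N^2/2^{\Theta(\sqrt{\log N})}$ | Theorems 2 and 5 |
| DDAG, best order in hindsight | $\Omega(N^{4/3}/\log^{1/3}N)$ | Theorem 4 |
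| Random guess or abstention when no class is unbeaten | $O(N)$ | (4) |

Table 1: Worst-case error with SVM nodes, in units of $1/(\gamma^2m)$, under the hypotheses of the results cited.

Table 1 collects the results. The rate claimed in (1) is available to a classifier that may guess or abstain. A classifier that must answer by a fixed function of the votes loses a factor of $N^{1-o(1)}$ on some class. All the errors counted in Theorems 2–4 are false positives.

These are worst-case statements about separable problems. They do not contradict the bound on total error or the experiments in [11]. We have not determined the constant multiplying $\sqrt{\log N}$, which our bounds place between 1 and 5, or the exact rate for a DDAG with the best order.

## 6 Appendix: Proofs of the Main Theorems

We first prove (3). This is a version of the classical leave-one-out bound [14, 15], included to fix the constant.

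**Lemma 6** *For every $\Gamma$-separable distribution, the SVM learner satisfies $\mathbb E\,e_{ab}\le6/(\gamma_{ab}^2m)$.*

**Proof** By exchangeability, it suffices to show that a sample of size $m+1$ has at most $2+4\gamma_{ab}^{-2}$ leave-one-out errors at the node. At most two examples of classes $a$ and $b$ are alone in their class. Let $x_t$ be any other leave-one-out error. Both classes are then present after its removal.

Write the labels as $y_i=\pm1$. The dual problem maximizes $\sum\alpha_i-\frac12\|\sum\alpha_iy_ix_i\|^2$ subject to $\alpha\ge0$ and $\sum\alpha_iy_i=0$. Let $\alpha$ be optimal, so that $\sum\alpha_i\le\gamma_{ab}^{-2}$. Let $\alpha'$ be optimal subject to $\alpha'_t=0$. At either solution, with its hyperplane $h$, the derivative along a direction $\beta$ satisfying $\sum\beta_iy_i=0$ is $\sum\beta_i(1-y_ih(x_i))$.

Starting from $\alpha'$, add $1/4$ to the coefficients of $x_t$ and of one support vector of the other class. These two points are at distance at most 2, so the objective rises by at least $1/4-1/8=1/8$.

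Starting from $\alpha$, set $\alpha_t$ to zero and shrink the coefficients of the other class proportionally to restore feasibility. The derivative vanishes, so the objective falls by at most $2\alpha_t^2$. Thus $2\alpha_t^2\ge1/8$, or $\alpha_t\ge1/4$. There are at most $4\gamma_{ab}^{-2}$ such indices. □

The lower bounds rest on one construction, which forces any learner to produce prescribed tournaments on unseen points.

**Definition 2** *A* marking *is a map $\mu:[N]\to\{0,1,2\}$, and its* size *is the number of nonzero values. A* schedule *assigns a tournament $T_\mu$ to each marking, so that the winner between $a$ and $b$ depends only on $a$, $b$, $\mu(a)$ and $\mu(b)$. A* scenario *is a pair $(\mu,i)$ such that class $i$ has at least one loss in $T_\mu$. It* charges *each pair $\{i,k\}$ for which $k$ beats $i$.*

**Lemma 7** *Fix a schedule and a nonempty list of scenarios $(\mu_t,i_t)$, $1\le t\le n$, with repetitions allowed. Suppose that the list uses at most $N^2$ distinct markings, each of size at most $s$. Suppose also that each pair $\{a,b\}$ is charged at most $\gamma_{ab}^{-2}/200$ times, that every $\gamma_{ab}\le1/(300(s+1))$, and that (2) holds.*

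*Then, for every learner, there is a $\Gamma$-separable distribution with distinct atoms $x_1,\dots,x_n$, where $x_t$ has label $i_t$ and mass $1/(1000m)$, with the following property. With probability at least $0.9$, the learned votes at $x_t$ form $T_{\mu_t}$ for at least $19n/20$ values of $t$. For the SVM learner, every node output at these points is $\pm2$.*

**Proof** The use of rare points that the sample misses is standard [4]. We add frequent points, called anchors, which force the votes at the rare ones. We work in the ball of radius 3 and divide all points by 3 at the end.

*Encoding the schedule.* Take orthonormal vectors $f_0$ and $f_{a,1},f_{a,2}$ for $a\in[N]$. For a marking of size at most $s$, put
$$\phi_\mu=f_0+\sum_{a:\,\mu(a)\ne0}f_{a,\mu(a)},\qquad z_\mu=\frac{\phi_\mu\otimes\phi_\mu}{s+1}.$$
Then $\|z_\mu\|\le1$. Let $\psi_{a,1}=f_{a,1}$, $\psi_{a,2}=f_{a,2}$ and $\psi_{a,0}=f_0-f_{a,1}-f_{a,2}$, so that $\langle\psi_{a,\alpha},\phi_\mu\rangle$ is the indicator of $\mu(a)=\alpha$. For $a<b$, define
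$$v_{ab}=-v_{ba}=2(s+1)\sum_{\alpha,\beta\in\{0,1,2\}}\pm\,\psi_{a,\alpha}\otimes\psi_{b,\beta},$$
with a plus sign exactly when $a$, marked $\alpha$, beats $b$, marked $\beta$. Then $\langle v_{ab},z_\mu\rangle$ is $2$ if $a$ beats $b$ in $T_\mu$, and $-2$ otherwise. Also
$$\|v_{ab}\|\le2(2+\sqrt3)^2(s+1)\le\kappa:=30(s+1).$$
Take new orthonormal vectors $g_1,\dots,g_N$, and put $w_{ab}=v_{ab}+\kappa(g_a-g_b)$. Then $2\kappa^2\le\|w_{ab}\|^2\le3\kappa^2$.

*The distribution.* For each pair $\{a,b\}$ and each marking $\mu$ in the list, write
$$p=g_a+g_b,\qquad w'=\frac{w_{ab}}{\|w_{ab}\|^2},\qquad \lambda=\langle w_{ab},z_\mu\rangle=\pm2,\qquad y=z_\mu-p-\lambda w'.$$
Both $p$ and $y$ are orthogonal to $w_{ab}$. Create four anchors:
$$p+w'\pm y/2\ \text{ with label }a,\qquad p-w'\pm y/2\ \text{ with label }b.$$
This definition is symmetric in $a$ and $b$, and gives at most $2N^4$ anchors in all.

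For each $t$, take a new block of $Q$ orthonormal vectors, choose $u_t$ from it uniformly and independently, and set $x_t=z_{\mu_t}+u_t$. Give each $x_t$ mass $1/(1000m)$, and share the remaining mass equally among the anchors. Every scenario charges a pair, so $n\le m$ by (2). Each anchor therefore has mass at least $1/(4N^4)$. By (2) again, all anchors are sampled with probability at least $0.99$.

*Separability.* An anchor of class $a$ made for the pair $\{a,b\}$ equals
$$(1-\xi/2)\,p+(\xi/2)\,z_\mu+(1-\xi\lambda/2)\,w',\qquad \xi=\pm1.$$
Its norm is less than 3, and its inner product with $w_{ab}$ is 1. For $k\notin\{a,b\}$, its inner product with $w_{ak}$ is at least $\kappa/2-1-2\sqrt{3/2}\ge1$. Thus each $w_{ab}$ separates all anchors of its two classes with functional margin 1.

Fix a pair $\{a,b\}$, and let $\sigma_t=1$ if $i_t=a$ and $\sigma_t=-1$ if $i_t=b$. For these $t$, the value $\sigma_t\langle w_{ab},x_t\rangle$ is $-2$ if scenario $t$ charges the pair, and $2$ otherwise. Hence
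$$w^*=w_{ab}+3\sum_{t\text{ charging }\{a,b\}}\sigma_tu_t\tag{5}$$
separates the two classes with functional margin 1. Moreover,
$$9\|w^*\|^2\le27\kappa^2+\tfrac{81}{200}\gamma_{ab}^{-2}\le\gamma_{ab}^{-2}.$$
The rescaled distribution is therefore $\Gamma$-separable.

*Forcing the votes.* Let $h$ be an affine function with normal $\hat w$. Suppose that, on the four anchors made for $\{a,b\}$ and $\mu$, we have $h\ge\eta>0$ on class $a$ and $h\le-\eta$ on class $b$. Put $A=h(p)$, $B=\langle\hat w,w'\rangle$ and $Y=\langle\hat w,y\rangle$. The four inequalities say that
$$B\ge\eta+|A|+|Y|/2.\tag{6}$$
Since $h(z_\mu)=A+Y+\lambda B$, it follows that
$$\operatorname{sign}(\lambda)\,h(z_\mu)\ge2\eta.\tag{7}$$

For a general learner, normalize the nonzero normals to unit length and take $\eta=\rho$. Call $t$ *spoiled* if $x_t$ is sampled, or if $|\langle\hat w,u_t\rangle|\ge\rho$ at some node. Given that $x_t$ is not sampled, $u_t$ is independent of the nodes. By Bessel's and Markov's inequalities, $t$ is spoiled with probability at most $0.001+N^2/(Q\rho^2)$. Choose $Q$ to make this at most $0.002$.

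The probability that more than $n/20$ indices are spoiled is then at most $0.04$. If all anchors are sampled and $t$ is not spoiled, (7) shows that the votes at $x_t$ form $T_{\mu_t}$. The required event thus has probability at least $0.95$ on average over the $u_t$, and we fix a choice that achieves this.

*The SVM outputs.* Suppose that all anchors are sampled, and take $\eta=1$. By (6) and (7), every feasible hyperplane at the $ab$-node has $\langle\hat w,w'\rangle\ge1$, and has $\sigma_t\langle\hat w,u_t\rangle\ge3$ for each sampled $t$ that charges the pair. These constraints act in orthogonal directions. The unique shortest vector satisfying them is (5), with the sum restricted to sampled $t$. This vector is feasible with threshold zero, so it is the SVM normal. It has $B=1$, so (6) forces $A=0$ and the threshold is zero. At an unsampled $x_t$, the output is $\langle w_{ab},z_{\mu_t}\rangle=\pm2$. Rescaling the points does not change these outputs. □

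Three of the proofs use the following schedule. Given a *base tournament* on $[N]$ and a set $S\subseteq[N]$, let $T_S$ be the tournament in which every member of $S$ beats every nonmember, and all other pairs follow the base. The marking is the indicator of $S$.

**Proof of Theorem 1**: If a point of class $j$ is misclassified, a node involving $j$ has voted against its label. If a point of another class reaches leaf $j$, its label was deleted at an $ab$-node with $a\le j\le b$. Hence $\epsilon_j$ is at most the sum of $e_{ab}$ over the pairs in $D_j$, and Lemma 6 gives the upper bound.

For the lower bound, choose the base in which the smaller index wins each pair containing $j$, and the larger index wins every other pair. For each $a<b$ with $a\le j\le b$, take $S=\{a,j,b\}$. On $T_S$, the list shrinks until its ends are $a$ and $b$.

- If $a<j<b$, use label $a$. Class $b$ deletes $a$ and later loses to $j$, so the output is $j$.
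- If $a=j$, use label $b$. The output is $j$.
- If $b=j$, use label $j$. The output is $a$.

In each case the scenario charges only $\{a,b\}$, and its mistake counts towards $\epsilon_j$. Repeat it $\lfloor\gamma_{ab}^{-2}/200\rfloor$ times and apply Lemma 7 with $s=3$. □

For the main theorem, we need tournaments that no small set of picks can dominate. They are supplied by Erdős's solution [5] of a problem of Schütte.

**Lemma 8** (Erdős) *For $r\ge1$, there is a tournament $H$ on $s=16r^24^r$ vertices such that, for every set of at most $2r$ vertices, some vertex outside the set beats all its members.*

**Proof** Put $k=2r$, so that $s=4k^22^k$. A uniformly random tournament fails with probability at most $s^k(1-2^{-k})^{s-k}$. This is less than 1, because $k\ln s<k(4k-1)\le(s-k)2^{-k}$. □

**Proof of Theorem 2**: Let $f$ be the rule. If it reads real SVM outputs, let $f(T)$ be its answer on the vector of values $\pm2$ that represents $T$. By the last sentence of Lemma 7, the argument below applies in either case.

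Choose $s$ disjoint groups of $\nu=\lfloor N/s\rfloor$ classes, one group for each vertex of $H$. Let the base follow $H$ between groups and be arbitrary elsewhere. A *transversal* is a set consisting of one class from each group. Every transversal $S$ carries a copy of $H$ in $T_S$. There is a class $j$ such that the family
$$\mathcal F=\{\text{transversals }S:\ f(T_S)=j\}$$
contains at least a fraction $1/N$ of all transversals.

Consider the scenarios $(S,i)$ with $S\in\mathcal F$ and $i\in S\setminus\{j\}$. Each charges between 1 and $s$ pairs, all inside $S$. Choose a maximal collection of these scenarios whose sets of charged pairs are disjoint. Let $M$ be its size, and let $U$ be the graph of charged pairs. Then $U$ has $|U|\le Ms$ edges.

We claim that every $S\in\mathcal F$ contains $r$ vertex-disjoint edges of $U$. Suppose not, and take a maximal matching of $U$ inside $S$. Let $X$ consist of its endpoints, together with $j$ if $j\in S$. Then $|X|\le2r-1$, and $X$ meets every edge of $U$ inside $S$.

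By Lemma 8, some $i\in S\setminus X$ beats all of $X$. In particular $i\ne j$. Any class that beats $i$ lies in $S\setminus X$, so no pair charged by $(S,i)$ meets $X$. None of these pairs is therefore in $U$, and $(S,i)$ could be added to the collection. This contradiction proves the claim.

A uniformly random transversal contains $2r$ given classes with probability at most $\nu^{-2r}$. The claim and a union bound give $1/N\le|U|^r\nu^{-2r}$. Hence
$$M\ \ge\ \frac{|U|}{s}\ \ge\ \frac{\nu^2N^{-1/r}}s\ \ge\ \frac{N^{2-1/r}}{4s^3}.$$
Disjointness also gives $M\le N^2$. Repeat each chosen scenario $\lfloor\gamma^{-2}/200\rfloor$ times and apply Lemma 7. Every rare point that receives its prescribed tournament is a false positive for $j$. This proves the first bound.

For the second bound, take $r=\lceil\sqrt{(\log N)/6}\rceil$. Then $s\le C(\log N)2^{0.82\sqrt{\log N}}$, so the conditions on $N$ and $\gamma$ hold for $N\ge N_0$. Finally,
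$$N^{1/r}s^3\le C(\log N)^3\,2^{2\sqrt{6\log N}},$$
and $2\sqrt6<5$. □

**Proof of Theorem 3**: Take three groups of $\nu=\lfloor N/3\rfloor$ classes, and let the base orient the groups cyclically. For each of the $\nu^3$ transversals $S$, the rule outputs a member of $S$ on $T_S$. Some class $j$ is therefore output for at least $\nu^2/3$ transversals. For each of these, use as label the member of $S$ that beats $j$. The scenario charges only the pair $S\setminus\{j\}$, and these pairs are distinct. Repeat each scenario $\lfloor\gamma^{-2}/200\rfloor$ times and apply Lemma 7 with $s=3$. □

The last theorem uses the merging of paths in the DDAG. Given an ordering, let $(a,b)$ denote the state in which the list consists of positions $a$ through $b$. Put $\ell=\lfloor N/2\rfloor$.

**Lemma 9** *For $N\ge N_0$, there is a tournament $T^*$ on $[N]$ with the following property. For every ordering, the evaluation paths started from the states with $b-a\ge\ell$ end in fewer than $\Lambda=\lceil C(N^2\log N)^{1/3}\rceil$ leaves.*

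**Proof** Fix an ordering and choose $T^*$ uniformly at random. Each path in question passes through a state with $b-a=\ell$. Start a particle at every such state, and record its left endpoint. At each of $\ell$ steps, a particle stays in place or moves one place right with equal probability. Different states use independent coins, and particles merge when they meet.

Divide time into blocks of length $\tau=\lceil C_1(N/\Lambda)^2\rceil$, where $C_1$ is an absolute constant chosen below. For large $N$, the number $J$ of complete blocks is at least $c\Lambda^2/N$. Call a block *slow* if it starts with at least $\Lambda$ particles and loses fewer than $\Lambda/16$ of them.

Condition on the past, and suppose that a block starts with at least $\Lambda$ particles. Pair off consecutive particles. The gaps within pairs sum to at most $N$, so at least $\Lambda/4$ disjoint pairs have gap at most $8N/\Lambda$.

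We may generate the block by giving each particle an independent walk, and deleting a particle when it meets a surviving particle of smaller index. The difference between two such walks has steps $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. By the reflection principle, we can choose $C_1$ so that the walks of each selected pair meet within the block with probability at least $1/2$. These events are independent, and each implies that a member of the pair is deleted. By Hoeffding's inequality, the block is slow with conditional probability at most $e^{-\Lambda/32}$.

If at least $\Lambda$ particles survive to the end, at most $16N/\Lambda$ blocks are not slow. For large $N$ this is at most $J/2$. The probability of such survival is therefore at most
$$2^Je^{-\Lambda J/64}\le e^{-c\Lambda^3/N}<1/N!,$$
provided the constant in $\Lambda$ is large enough. A union bound over the orderings completes the proof. □

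**Proof of Theorem 4**: Use the schedule in which mark 1 beats mark 0, mark 2 beats mark 1, and all other comparisons follow $T^*$. For each ordered pair $(i,k)$ of distinct classes, form the scenario with label $i$ in which $i$ has mark 1, $k$ has mark 2, and the other classes have mark 0. It charges only $\{i,k\}$. Repeat each scenario $d=\lfloor\gamma^{-2}/400\rfloor$ times and apply Lemma 7 with $s=2$. With probability at least $0.9$, all but at most $dN^2/20$ rare points receive their prescribed tournaments. Assume this event, and fix any ordering.

Take positions $a<b$ with $b-a>\ell$. Run the DDAG on $T^*$ until an end of the list first reaches position $a$ or $b$. Let $i$ be the class in that position, choosing either if both are reached. Let $k$ be the class in the other position.

In scenario $(i,k)$, the evaluation is the same up to this moment. Class $i$ then wins until it meets $k$, which deletes it. The state is now $(a+1,b)$ or $(a,b-1)$, and all remaining comparisons follow $T^*$. The output is thus different from $i$, and is one of the fewer than $\Lambda$ leaves in Lemma 9.

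There are $\binom{N-\ell}2\ge N^2/10$ such pairs of positions, and they give distinct scenarios. At least $dN^2/20$ rare points are therefore misclassified into fewer than $\Lambda$ classes. One of these classes has
$$\epsilon_j\ \ge\ \frac{dN^2}{20\Lambda}\cdot\frac1{1000m},$$
which gives the stated bound. □
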